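\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{A Short Proof of the Connectivity Lower Bound\\ for Path-Merging Algorithms in MapReduce}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is conjectured that a MapReduce algorithm with memory $n^{1-\eps}$ per machine needs $\Omega(\log n)$ rounds to tell one cycle on $n$ points from two cycles on $n/2$ points each. Im and Moseley proved this for randomized algorithms that store only paths, merge the paths that meet on a machine, route each path using only that path and its history, and must build a path of length $n/2$ in order to answer. Their proof follows a random instance down a tree of nested partitions and maintains an invariant at every level.

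We give a short, self-contained proof of their theorem for the same class of algorithms. It consists of one induction and one union bound. The induction shows that, while all paths are short, what happens to a point depends only on the points near it. The union bound is taken over the first round in which a long path appears. Each round is then analyzed on its own, under the uniform distribution, and no tree is needed.
\end{abstract}

\section{Introduction}

MapReduce is a framework for computing on data that is too large for a single machine. In the model of Karloff, Suri and Vassilvitskii \cite{KSV10}, an input of size $n$ is spread over $n^{1-\eps}$ machines of memory $n^{1-\eps}$ each, for a constant $\eps>0$. The machines alternate between local computation and an exchange of data, and the cost of an algorithm is the number of such rounds.

Connectivity of sparse graphs is a basic test of this model. It can be decided in $O(\log n)$ rounds. This is conjectured to be optimal even when the graph is promised to be one cycle or two cycles of equal length, and many conditional lower bounds rest on that conjecture; see \cite{GKU19,NS20}.

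\medskip
\noindent\textbf{Previous Work:} For unrestricted algorithms with memory $s$ per machine, lower bounds of $\Omega(\log_s n)$ rounds are known for connectivity \cite{RVW18} and for the cycle problem \cite{CMT20}. These bounds are constant when $s=n^{1-\eps}$. Roughgarden, Vassilvitskii and Wang \cite{RVW18} also showed that, when polynomially many machines are allowed, a super-constant bound for any problem in $\mathsf{P}$ would separate $\mathsf{NC}^1$ from $\mathsf{P}$.

Logarithmic bounds are known in restricted settings. Beame, Koutris and Suciu \cite{BKS13} gave one for computing connected components with tuple-based algorithms. Jacob, Lieber and Sitchinava \cite{JLS14} gave one for a game of fusing intervals that is modeled on list ranking. The work closest to this paper is that of Im and Moseley \cite{IM19}, who gave one for the cycle problem itself, for algorithms that store and merge paths. We know of no other proof of their result.

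\medskip
\noindent\textbf{Results:} We give a simpler proof of the theorem of Im and Moseley, in the following quantitative form.

\begin{theorem}[Im and Moseley \cite{IM19}]
\label{thm:main}
Fix $0<\eps<1$. Consider a randomized MapReduce algorithm on $n^{1-\eps}$ machines of memory $n^{1-\eps}$ that stores only paths, merges intersecting paths, maps each path using only that path and its history, and needs a path of length $n/2$ to answer (Section~\ref{sec:restrictions} gives the details). For every sufficiently large even $n$, there are a one-cycle instance and a two-cycle instance on $n$ points, on each of which the algorithm answers within
\[
R=\left\lfloor \frac{\eps\log n}{2\log(5\lceil 8/\eps\rceil)}\right\rfloor
\]
rounds with probability at most $1/n$. In particular, no such algorithm distinguishes one cycle from two in $o(\log n)$ rounds.
\end{theorem}

The proof uses no outside results. Its two lemmas also show that the path of length $n/2$ need not be required, provided that the other restrictions are kept and a designated machine gives the answer (Corollary~\ref{cor:answer}).

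\medskip
\noindent\textbf{Overview of our Analysis:} As in \cite{IM19}, we place the points in random order and show that paths in round $r$ are shorter than $\rho^r$, for a constant $\rho$. The obstacle is that the contents of a machine depend on the random order, through all the earlier rounds. Im and Moseley handle this by revealing the order gradually, as a sequence of nested partitions into segments. They show that each partition is likely to be ``veiled'' from the algorithm when all the preceding ones are, and they carry this property from level to level.

We instead bound the probability that $r$ is the \emph{first} round with a long path. Cut a stretch of the cycle into segments of length $5\rho^{r-1}$, and consider all reorderings of these segments. If each of them has a long path before round $r$, they contribute nothing to this probability. If even one of them does not, then a locality lemma shows that a machine holds the same segment centers in round $r$ under \emph{every} reordering. The machine has room for only a small fraction of the centers, so in a random order it is unlikely to hold many in a row. We never condition on the earlier rounds having gone well, and so the segments used for different rounds need not be related.

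Two further ingredients come from \cite{IM19}. One is the principle that the algorithm behaves alike on instances with a long common path (their Lemma~3.2), and the other is the count of marked segments (in the proof of their Lemma~3.10). What is new is the first-round argument, together with the form of locality that it permits. Since we may assume that \emph{all} paths of one instance are short, we can follow a single point instead of families of trimmed paths and their overlaps with a boundary. Locality then becomes the usual bounded-radius argument of distributed computing \cite{Linial92}.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $0<\eps<1$ is fixed and $n$ is a sufficiently large even number. An \emph{instance} arranges $n$ points, with IDs $1,\dots,n$, on one cycle or on two cycles of $n/2$ points each. A \emph{path} is a sequence of consecutive points in clockwise order, and its \emph{length} is the number of its points. Two paths \emph{intersect} if they overlap or are adjacent on a cycle.

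There are at most $n^{1-\eps}$ machines. In a round, each machine first computes on its own data (Reduce). It then sends each resulting item to a set of machines (Map), which may be empty and may include the sender. The items that a machine receives are its data for the next round. Local computation is not limited in time.

\section{Lower Bound}

\subsection{Restrictions on the Algorithms}
\label{sec:restrictions}

We use the class of algorithms and the notation of \cite[Section~3.1]{IM19}. On instance $I$, let $\cA^r_m(I)$ and $\cA^{r,+}_m(I)$ be the sets of paths on machine $m$ before and after Reduce in round $r$. The initial sets $\cA^1_m$ consist of single points and do not depend on $I$. A point may start on several machines. We say that $m$ \emph{holds} a point in round $r$ if the point lies on a path in $\cA^r_m(I)$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\smallskip
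\textbf{The Restrictions}
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item Machines store only paths. A path of any length, with its history, takes one unit of memory. Thus $|\cA^r_m(I)|\le n^{1-\eps}$ for all $r$, $m$ and $I$.
\item Reduce merges intersecting paths until none remain. Thus $\cA^{r,+}_m(I)$ consists of the maximal runs of consecutive points that $m$ holds in round $r$.
\item The destinations of a path $P\in\cA^{r,+}_m(I)$ depend only on $P$, $r$, $m$ and the history of $P$ and its subpaths.
\item The algorithm can answer only after some machine has a path of length at least $n/2$.
\end{enumerate}
\smallskip
\end{minipage}}
\end{center}

The history of a path says how it and its subpaths were obtained. We make this precise in a way that can only help the algorithm. The \emph{round-$r$ record} of a point $v$ lists every path through $v$ that was stored or sent before the Reduce of round $r$, together with when and where this happened. The history of $P\in\cA^{r,+}_m(I)$ can be read from the round-$r$ records of its points. We allow the destinations of $P$ to be an arbitrary function of $P$, $r$, $m$ and these records.

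A randomized algorithm draws all its coins in advance, independently of the instance, and may share them among the machines. Each outcome of the coins gives a deterministic algorithm of the above kind.

\subsection{Analysis}

Fix a deterministic algorithm $\cA$ that obeys Restrictions 1--3, and set
\[
k:=\lceil 8/\eps\rceil,\qquad \rho:=5k,\qquad R:=\lfloor(\eps/2)\log_\rho n\rfloor,
\qquad\text{so that}\quad \rho^R\le n^{\eps/2}.
\]
Fix $n$ \emph{locations} that form either one cycle or two cycles of equal length. A \emph{random instance} assigns the points to these locations by a uniformly random bijection. The main lemma holds for both choices of locations.

\begin{lemma}
\label{lem:main}
For a random instance $I$, with probability at least $1-1/n$, every path in $\cA^{r,+}_m(I)$ has length less than $\rho^r$, for all rounds $r\le R$ and machines $m$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
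We have $\rho^R\le n^{\eps/2}\le n/2$. By Lemma~\ref{lem:main} and Restriction~4, for each outcome of the coins, the algorithm answers on a random instance within $R$ rounds with probability at most $1/n$. Averaging over the coins, the same bound holds when the coins and the instance are both random. Hence it holds for some fixed instance of each kind.
\end{proof}

\subsubsection{Locality Lemma}

\begin{definition}
An instance $I$ is \emph{$r$-slow} if every path in $\cA^{t,+}_m(I)$ has length less than $\rho^t$, for all rounds $t<r$ and machines $m$.
\end{definition}

Every instance is $1$-slow. If $I$ is $r$-slow, then all paths in $\cA^r_m(I)$ have length at most $\rho^{r-1}$, since they are single points when $r=1$ and were sent in round $r-1$ otherwise. The next lemma asks only one of its two instances to be slow.

\begin{lemma}[Locality Lemma]
\label{lem:local}
Let $I$ be an $r$-slow instance and let $I'$ be any instance. Suppose that they have a common path $H$, and that $v$ is a point of $H$ with at least $2\rho^{r-1}$ points of $H$ on each side. Then $v$ has the same round-$r$ record in $I$ and $I'$.
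\end{lemma}

\begin{proof}
We use induction on $r$. The case $r=1$ holds because the initial placement does not depend on the instance.

For the step from $r$ to $r+1$, let $I$ be $(r+1)$-slow and let $v$ have at least $2\rho^r$ points of $H$ on each side. Let $W$ be the set of points of $H$ within distance $\rho^r$ of $v$. Each point of $W$ has at least $\rho^r\ge 2\rho^{r-1}$ points of $H$ on each side, so by induction it has the same round-$r$ record in $I$ and $I'$. In particular, each machine holds the same points of $W$ in round $r$ in both instances.

The round-$(r+1)$ record of $v$ adds, for each machine $m$ that holds $v$ in round $r$, the maximal run through $v$ on $m$ and the destinations of that run. Let $P$ be this run in $I$. Its length is less than $\rho^r$, so $P$ and the two points bordering it lie in $W$. Therefore, in $I'$ as well, $m$ holds all of $P$ and neither bordering point, and the run through $v$ is again $P$. The points of $P$ have the same round-$r$ records in both instances, so $P$ also has the same destinations.
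\end{proof}

\subsubsection{Main Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
For a round $r\le R$, a machine $m$ and a location $q$, let $E(r,m,q)$ be the event that
\begin{quote}
$I$ is $r$-slow, and in round $r$ machine $m$ holds the points at all of the $\rho^r$ consecutive locations starting at $q$.
\end{quote}
If the conclusion of the lemma fails, then one of these events occurs: take $r$ to be the first round in which it fails. There are at most $n^3$ events, so it suffices to show that each has probability at most $n^{-4}$.

Fix $r$, $m$ and $q$. Starting at $q$, cut $N:=\lceil n^{1-\eps/2}\rceil\ge k$ consecutive paths of length $5\rho^{r-1}=\rho^r/k$ out of $I$, and call them \emph{segments}. They fit on the cycle of $q$, because $N\rho^r/k\le 2n/k\le n/2$. The \emph{center} of a segment is its $(2\rho^{r-1}+1)$-st point, which has at least $2\rho^{r-1}$ points of the segment on each side.

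Condition on the unordered set of segments and on the points at all the other locations. This leaves $N!$ equally likely instances, one for each order of the segments. If none of them is $r$-slow, then $E(r,m,q)$ has conditional probability $0$. Otherwise, fix an $r$-slow instance $I_0$ among them, and \emph{mark} a segment if $m$ holds its center in round $r$ on $I_0$. A path in $\cA^r_m(I_0)$ has length at most $\rho^{r-1}$, so it contains at most one center. Hence the number $s$ of marked segments is at most $n^{1-\eps}$.

Apply Lemma~\ref{lem:local} to $I_0$ and any of the $N!$ instances, with $H$ a segment and $v$ its center. It shows that, in every one of these instances, the centers that $m$ holds in round $r$ are exactly those of the marked segments. The $\rho^r$ locations starting at $q$ carry the first $k$ segments, so $E(r,m,q)$ requires all $k$ of them to be marked. The order is uniformly random, so this has probability
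\[
\binom{s}{k}\Big/\binom{N}{k}\;\le\;\Big(\frac{s}{N}\Big)^{k}\;\le\; n^{-\eps k/2}\;\le\; n^{-4}. \qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Answering Without a Long Path}

This section is not needed for Theorem~\ref{thm:main}. It replaces Restriction~4 by an ordinary output rule. We use the familiar operation of cutting a cycle at two opposite edges and closing up the halves, as in \cite{CMT20}.

\begin{corollary}
\label{cor:answer}
Consider a randomized algorithm that obeys Restrictions 1--3. Suppose that a machine $m$, designated in advance, answers within $T:=\lfloor R/2\rfloor$ rounds, using any function of the paths it has had and the records that came with them. Then on some instance the answer is wrong with probability at least $1/2-o(1)$.
\end{corollary}

\begin{proof}
Fix the coins. List the points in uniformly random order, and split the list into two halves. Let $I$ close the whole list into one cycle, and let $I'$ close each half into a cycle. Each is a random instance of its kind. Put $L:=\rho^T\le n^{\eps/4}$, and call the first $2L$ and the last $2L$ points of each half \emph{exposed}.

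Consider either instance. By Lemma~\ref{lem:main} it is $T$-slow with probability at least $1-1/n$, and in that case $m$ holds at most $TLn^{1-\eps}$ points during the first $T$ rounds. Given the cycles of this instance, which determine the execution, the listing of each cycle starts at a uniformly random point. So each point is exposed with conditional probability $8L/n$. Thus, except with probability $1/n+8TL^2n^{-\eps}=o(1)$, the instance is $T$-slow and $m$ holds no exposed point in these rounds.

Suppose that this is true of both $I$ and $I'$. By Lemma~\ref{lem:local}, with $H$ a half of the list, every unexposed point has the same round-$r$ record in both for all $r\le T$. So $m$ receives the same paths and records in both. It also merges them into the same runs, since $I$ and $I'$ differ only in edges between exposed points. It therefore gives the same answer on both, and is wrong on one. Averaging over the coins and a fair choice between $I$ and $I'$ proves the corollary.
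\end{proof}

\end{document}
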